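# Linear width suffices for the mean field analysis of weight-tied autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen (2021) showed that stochastic gradient descent on a two-layer weight-tied autoencoder with $d$-dimensional Gaussian data follows a mean field limit. The proof needs $N\gg d^4$ neurons and a step size $\epsilon\ll d^{-6}$. That work conjectured that $N\gg d$ is sufficient, and that $N$ must exceed an effective dimension of the data.

We prove sufficiency in both settings studied there: the ReLU with arbitrary covariance, and bounded activations with two-block covariance. When the input has norm of order one, $N\gg d$ and $\epsilon\ll d^{-2}$ suffice, and the mean squared distance of the neurons from their limiting trajectories is $O(d/N+\epsilon d)$. For the ReLU we also prove necessity: the limit is asymptotically exact if and only if $N$ is much larger than the trace of the rescaled covariance. The main step is a bound on the operator norm of the weight matrix, obtained by a bootstrap between stability of the dynamics and Gaussian concentration in the initialization.

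## 1 Introduction

A two-layer weight-tied autoencoder with neurons $\theta_1,\dots,\theta_N\in\mathbb R^d$ reconstructs an input $x\in\mathbb R^d$ as
$$\hat x_N(x;\Theta)=\frac1N\sum_{i=1}^N\sqrt d\,\theta_i\,\sigma(\sqrt d\,\theta_i\cdot x).\tag{1}$$
For large $N$, its training by stochastic gradient descent (SGD) has a deterministic description. Nguyen [Ngu21] established this mean field limit and used it to explain how the network selects and shrinks the principal subspaces of the data.

The width at which the description becomes valid was left open. The main theorem of [Ngu21] (Theorem 7 there, applied in Theorems 13 and 15) requires $N\gg d^4$, although the simulations in that paper match the limit at $N=20d$. Its abstract and Section 2.3.3 conjecture that $N\gg d$ is enough.

We prove this conjecture. The table compares the bounds for inputs of norm of order one. Its first row omits logarithmic factors and a polynomial dependence on the smallest eigenvalue of the covariance. The second row has no dependence on that eigenvalue.

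| | Width | Step size | Mean squared neuron error | Gap in reconstruction error as $\epsilon\to0$ |
|---|---|---|---|---|
| [Ngu21] | $N\gg d^4$ | $\epsilon\ll d^{-6}$ | $d^2/N+\sqrt\epsilon+\epsilon d^4$ | $d^2/\sqrt N$ |
| Theorem 3 | $N\gg d$ | $\epsilon\ll d^{-2}$ | $d/N+\epsilon d$ | $\sqrt{(d+\log^2N)/N}$ |

The width requirement is optimal. We do not claim that the step size is. As in [Ngu21], the time horizon is finite. Our theorem concerns the model (1), to which the main theorem of [Ngu21] is applied, and not the whole abstract class of networks for which that theorem is stated.

### 1.1 Relation with the literature

**Theoretical studies of autoencoders.** The closest work is [Ngu21], from which we take the model, the limit and its solution. Refinetti and Goldt [RG22] study the dynamics of shallow autoencoders with few neurons. Shevchenko et al. [SKHM23] characterize minimizers in the proportional regime and show that gradient methods reach them. Das et al. [DBEM26] derive a mean field limit for bottleneck autoencoders, with a Gronwall exponent that grows with $d$. Golikov, Gusev and Yarotsky [GGY26] justify the limit under $N/d\to\infty$ for *linear* weight-tied autoencoders. We know of no such result for the nonlinear model (1).

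**Mean field theory of neural networks.** The limit goes back to [MMN18, CB18], among others, and our coupling is Sznitman's [Szn91]. The dimension-free bounds of [MMM19] need Lipschitz constants that (1) does not have. Positivity of the interaction Hessian is exploited in [CRBV20, Ngu21], and in the long-time estimates of [GWB25, GB26] for scalar outputs. Lemma 4 is a nonlinear version of that idea. Concentration for a dynamics that is Lipschitz only on a good set is familiar from spin glasses [BDG06]. Here the concentration is also what proves that the good set is likely. The reduction of wide ReLU networks to linear ones under symmetry appears in [HC22].

### 1.2 Organization

Section 2 describes the results and the idea of the proof. Section 3 states and proves the main theorem. Section 4 applies it to the two settings of [Ngu21]. Appendix A contains two standard probabilistic lemmas.

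### 1.3 Notations

We rescale the input as $y=\sqrt d\,x$ and write $\mathbb E\,yy^\top=\Sigma^2$. After a rotation, which affects neither the algorithm nor the initialization, $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_d)$. We assume $\Sigma_j>0$ and put
$$d_{\rm eff}=\operatorname{tr}\Sigma^2,\qquad \tau=d_{\rm eff}/d=\mathbb E|x|^2,\qquad\gamma=d/N.$$
The Euclidean norm is $|\cdot|$. For functions of $y$ we write $\|u\|^2=\mathbb E_y|u(y)|^2$, with inner product $\langle\cdot,\cdot\rangle$. For $\Theta\in\mathbb R^{N\times d}$ with rows $\theta_i$, let
$$\|\Theta\|_\gamma=\sqrt\gamma\,\|\Theta\|_{\rm F},\qquad s(\Theta)=\sqrt\gamma\,\|\Theta\|_{\rm op}.$$
Thus $s(\Theta)\le\|\Theta\|_\gamma\le\sqrt d\,s(\Theta)$. A *sign flip* is a diagonal $d\times d$ matrix with diagonal entries $\pm1$.

The positive constants $C,c$ depend only on the horizon $T$ and on the constant $C_0$ of Section 3.1. A subscript, as in $C_K$, indicates a further dependence.

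## 2 Main contributions: An overview

### 2.1 The dynamics and its mean field limit

The rescaled output and residual of (1) are
$$f_\Theta(y)=\gamma\,\Theta^\top\sigma(\Theta y),\qquad e_\Theta(y)=f_\Theta(y)-y.$$
The reconstruction error is $\mathcal R(\Theta)=\frac12\mathbb E|\hat x_N-x|^2=\|e_\Theta\|^2/(2d)$. For $u:\mathbb R^d\to\mathbb R^d$, define
$$g(\theta;u,y)=\sigma(\theta\cdot y)\,u(y)+\sigma'(\theta\cdot y)\,(\theta\cdot u(y))\,y,\qquad g(\theta;u)=\mathbb E_y\,g(\theta;u,y).$$
With independent samples $y^k$ and regularization $\lambda\ge0$, the SGD rule of [Ngu21] is
$$\theta_i^{k+1}=\theta_i^k-\epsilon\big[g(\theta_i^k;e_{\Theta^k},y^k)+2\lambda\theta_i^k\big],\qquad\theta_i^0\sim_{\rm i.i.d.}\mathsf N(0,r_0^2I/d).\tag{2}$$
Its mean field limit, started from the same $\theta_i^0$, is
$$\frac{\rm d}{{\rm d}t}\bar\theta_i^t=v_t(\bar\theta_i^t),\qquad v_t(\theta)=-g(\theta;\bar e_t)-2\lambda\theta.\tag{3}$$
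Here $\rho^t=\mathrm{Law}(\bar\theta_i^t)$, $\bar f_t(y)=d\int\theta\,\sigma(\theta\cdot y)\,\rho^t({\rm d}\theta)$ and $\bar e_t(y)=\bar f_t(y)-y$. We set $\mathcal R(\rho^t)=\|\bar e_t\|^2/(2d)$.

Let $\bar k=\lfloor T/\epsilon\rfloor$. The errors in the neurons and in the output are
$$\mathscr E=\max_{k\le\bar k}\frac1N\sum_{i=1}^N|\theta_i^k-\bar\theta_i^{k\epsilon}|^2,\qquad\mathscr D=\max_{k\le\bar k}\frac1d\|f_{\Theta^k}-\bar f_{k\epsilon}\|^2.$$
The averages of a $1$-Lipschitz test function over the two families of neurons differ by at most $\sqrt{\mathscr E}$. Also $|\mathcal R(\Theta^k)^{1/2}-\mathcal R(\rho^{k\epsilon})^{1/2}|\le\sqrt{\mathscr D/2}$.

### 2.2 Main results

**Result 1 (Linear width, informal).** *In either setting of [Ngu21], suppose that $\mathbb E|x|^2$ is of order one. If $N\gg d$ and $\epsilon\ll d^{-2}$, then with high probability*
$$\mathscr E\lesssim\frac dN+\epsilon d,\qquad\mathscr D\lesssim\frac{d+\log^2N}N+\epsilon d^2.$$

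**Result 2 (Threshold for the ReLU, informal).** *For the ReLU, Gaussian data with $\|\Sigma\|_{\rm op}\le C$ and a small enough step size, $\mathscr D\to0$ if and only if $N/d_{\rm eff}\to\infty$.*

The precise statements are Theorems 3 and 7. The errors are absolute, as in [Ngu21]. When $\tau\to0$ the limiting reconstruction error itself vanishes, and the sufficiency in Result 2 has a softer proof. In that regime we obtain errors that are small relative to $\tau$ only for $N\gg d(1+d_{\rm eff})$, through Claim [B.2]. That claim also covers non-Gaussian data.

### 2.3 Technical challenge

We first show that the dynamics is stable, with dimension-free constants, as long as $s(\Theta^k)$ is bounded. The squared distance $\|\Theta^k-\bar\Theta^{k\epsilon}\|_\gamma^2$ is then at most of order $d^2/N$. This controls $s(\Theta^k)$ in return only if $N\gg d^2$. At linear width we must rule out that the error collects in a few directions.

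To do so, we regard the noiseless trajectory as a function of its initialization. While the trajectory is stable, this function is Lipschitz. Then $\sqrt\gamma\,|\Theta a|$ concentrates at speed $N$ for each unit vector $a$, which pays for a net of size $e^{O(d)}$. By sign symmetry its expectation is governed by the column norms, and these obey a dissipative inequality. So the operator norm stays bounded, and stability continues.

One more quantity threatens stability: the mean output $\mathbb E_yf_\Theta$. For the ReLU it starts at size $d/\sqrt N$, which is unbounded. We show that its square has a bounded time integral, using the squared norm of the neurons' barycenter as a Lyapunov function.

## 3 Mean field limit at linear width

### 3.1 Theorem statement

Fix $C_0\ge1$. We use the following assumptions.

**[A.1]** $\|\Sigma\|_{\rm op}\le C_0$, $\ \mathbb E|y|^4\le C_0d_{\rm eff}^2$, $\ \lambda\le C_0$ and $1/C_0\le r_0\le C_0$.

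**[A.2]** $\sigma$ is Lipschitz, $\sigma'$ is a Borel version of its derivative with $|\sigma'|\le C_0$, and $\sigma(0)^2\le C_0\tau$.

**[A.3]** Equation (3) has a solution on $[0,T]$ whose velocity field commutes with sign flips and satisfies
$$|v_t(\theta)-v_t(\theta')|\le C_0|\theta-\theta'|,\qquad|v_t(\theta)-v_{t'}(\theta)|\le C_0(1+|\theta|)|t-t'|.$$

**[A.4]** $y\sim\mathsf N(0,\Sigma^2)$, $\ \tau\ge1/C_0$, and $\sigma'$ has total variation at most $C_0$.

Assumption [A.3] concerns only the limit. Its two bounds are also assumed in [Ngu21], and we check it in Section 4.

**Theorem 3.** *Assume [A.1]–[A.3], and let $0<\epsilon\le1$ and $\delta>0$.*

**[B.1]** *Assume also [A.4] and $N\ge Cd$. With probability at least $1-C(\delta^{-1}+\epsilon d^2+N^{-1/2})$,*
$$\mathscr E\le\delta\Big(\frac dN+\epsilon d\Big),\qquad\mathscr D\le\delta\Big(\frac{d+\log^2N}N+\epsilon d^2\Big).$$

**[B.2]** *Without [A.4], let $N\ge d$ and $\zeta=d\,d_{\rm eff}/N+\epsilon d_{\rm eff}^2+\epsilon^2d$. With probability at least $1-C(\delta^{-1}+\zeta+e^{-N})$,*
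$$\mathscr E\le\delta\zeta/d,\qquad\mathscr D\le\delta(1+d_{\rm eff})\zeta/d.$$

### 3.2 Proof of Theorem 3

Constant factors in the error bounds can be absorbed into $\delta$. The auxiliary results stated along the way are proved in Section 3.3.

#### Step 0: Preliminaries

*The limiting trajectories.* Since $v_t$ commutes with sign flips, $v_t(\theta)_j=0$ whenever $\theta_j=0$. The Lipschitz bound then gives
$$|v_t(\theta)_j|\le C|\theta_j|,\qquad c|\theta_{ij}^0|\le|\bar\theta_{ij}^t|\le C|\theta_{ij}^0|.\tag{4}$$
Both $\bar\theta_i^t$ and $v_t(\bar\theta_i^t)$ are odd $C$-Lipschitz functions of $\theta_i^0$. They are therefore centered and $C/\sqrt d$-sub-Gaussian. It follows that $\bar f_t(0)=0$ and, by Cauchy–Schwarz, that $\bar f_t$ is $C$-Lipschitz. In particular $\mathcal R(\rho^t)\le C\tau$.

Let $N\ge d$, and let $Y\in\mathbb R^{N\times d}$ have independent centered $C/\sqrt d$-sub-Gaussian rows. The usual net argument [Ver18, Section 4.4] gives $\mathbb P\{s(Y)>Ct\}\le2e^{-Nt^2}$ for $t\ge1$. So the $L^N$ norm of $s(Y)$ is at most $C$. We apply this to $\Theta^0$ and to the time derivative of $\bar\Theta^t$. Minkowski's and Markov's inequalities show that
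$$\mathsf{Ev}=\Big\{\sup_{t\le T}s(\bar\Theta^t)\le C\Big\}$$
has probability at least $1-e^{-N}$.

*The sampling error.* Let $\chi_i^t(y)=\bar\theta_i^t\,\sigma(\bar\theta_i^t\cdot y)$ and
$$w_t=f_{\bar\Theta^t}-\bar f_t=\gamma\sum_i(\chi_i^t-\mathbb E\chi_i^t),\qquad W=\max_{k\le\bar k}\|w_{k\epsilon}\|^2.$$
By (4) and [A.2], $\mathbb E\|\chi_i^0\|^2\le C\tau$ and $\mathbb E\|\chi_i^t-\chi_i^{t'}\|^2\le C\tau|t-t'|^2$. Bound $\sqrt W$ by $\|w_0\|$ plus the sum of the norms of the increments. Independence over $i$ yields, for every $N$,
$$\mathbb EW\le C\gamma^2N\tau=C\gamma d_{\rm eff}.\tag{5}$$

*Matrices of bounded operator norm.* Let $G(\Theta;u,y)$ and $G(\Theta;u)$ have rows $g(\theta_i;u,y)$ and $g(\theta_i;u)$. Put
$$\mathcal T(\Theta;u)=\Theta-\epsilon G(\Theta;u)-2\lambda\epsilon\Theta,\qquad\mathcal T(\Theta)=\mathcal T(\Theta;e_\Theta).$$
Suppose $s(\Theta),s(Z)\le K$, and let $\Delta=\Theta-Z$. Then $f_\Theta$ is $C_K$-Lipschitz, $\sqrt\gamma\,|\sigma(\Theta y)|\le C_K(\sqrt{d_{\rm eff}}+|y|)$, and
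$$f_\Theta-f_Z=\gamma\Delta^\top\sigma(\Theta y)+\gamma Z^\top\big(\sigma(\Theta y)-\sigma(Zy)\big).\tag{6}$$
Moreover $|e_\Theta(y)|\le C_K(\sqrt{d_{\rm eff}}+|y|)$ and $\|G(\Theta;u,y)\|_\gamma\le C_K(\sqrt{d_{\rm eff}}+|y|)\,|u(y)|$. Hence
$$\|e_\Theta\|^2\le C_Kd_{\rm eff},\qquad\|G(\Theta;u)\|_\gamma^2\le C_Kd_{\rm eff}\|u\|^2,\qquad\|f_\Theta-f_Z\|^2\le C_K(1+d_{\rm eff})\|\Delta\|_\gamma^2.\tag{7}$$

Let $\mathcal F_k$ be generated by $\Theta^0,y^0,\dots,y^{k-1}$. The conditional mean of $\Theta^{k+1}$ is $\mathcal T(\Theta^k)$. If $s(\Theta^k)\le K$ and $Y$ is $\mathcal F_k$-measurable, the fourth moment bound in [A.1] gives
$$\mathbb E\big[\|\Theta^{k+1}-Y\|_\gamma^2\,\big|\,\mathcal F_k\big]\le\|\mathcal T(\Theta^k)-Y\|_\gamma^2+C_K\epsilon^2d_{\rm eff}^2.\tag{8}$$

#### Step 1: Claim [B.2]

Every comparison of trajectories in the proof uses the following lemma.

**Lemma 4 (One-step stability).** *Let $s(\Theta),s(Z)\le K$ and $\|u\|<\infty$. Suppose that $|g(\theta;u)-g(z_i;u)|\le\ell|\theta-z_i|$ for every $\theta$ and every row $z_i$ of $Z$, and that $\epsilon(1+\ell+d_{\rm eff})\le c_K$. Then*
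$$\|\mathcal T(\Theta)-\mathcal T(Z;u)\|_\gamma^2+\frac\epsilon2\|e_\Theta-u\|^2\le\big(1+C_K\epsilon(1+\ell)\big)\|\Theta-Z\|_\gamma^2+4\epsilon\|e_Z-u\|^2.$$

On $\mathsf{Ev}$, apply the lemma with $Z=\bar\Theta^{k\epsilon}$, $u=\bar e_{k\epsilon}$ and $\ell=C$. By [A.3], the Euler error $\bar\Theta^{(k+1)\epsilon}-\mathcal T(Z;u)$ has $\|\cdot\|_\gamma$-norm at most $C\epsilon^2\sqrt d$. We use $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$. Whenever $s(\Theta)\le K$ and $\epsilon(1+d_{\rm eff})\le c_K$, this gives
$$\|\mathcal T(\Theta)-\bar\Theta^{(k+1)\epsilon}\|_\gamma^2+\frac\epsilon2\|f_\Theta-\bar f_{k\epsilon}\|^2\le(1+C_K\epsilon)\|\Theta-\bar\Theta^{k\epsilon}\|_\gamma^2+C\epsilon(W+\epsilon^2d).\tag{9}$$

Claim [B.2] is vacuous unless $\zeta$ is small, and then $\epsilon(1+d_{\rm eff})$ is small too. Let $D_k=\|\Theta^k-\bar\Theta^{k\epsilon}\|_\gamma^2$. On $\mathsf{Ev}$, the bound $D_k\le1$ implies $s(\Theta^k)\le C$, so (8) and (9) apply. Lemma 10 and (5) give
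$$\mathbb P\Big\{\mathsf{Ev},\ \max_kD_k>\min(1,\delta\zeta)\Big\}\le C(\zeta+\delta^{-1}).$$
This bounds $\mathscr E=\max_kD_k/d$. The bound on $\mathscr D$ follows from (7) and Markov's inequality for $W$.

#### Step 2: The noiseless trajectory

From now on assume [A.4]. Define population gradient descent by $Z^0=\Theta^0$ and $Z^{k+1}=\mathcal T(Z^k)$. Let $m(Z)=\mathbb E_yf_Z(y)$. Call $Z$ *$K$-regular* if
$$s(Z)\le K,\qquad|z_i|\le K\quad\text{and}\quad|\Sigma z_i|\ge1/K\quad\text{for all }i.$$

**Lemma 5 (Gaussian smoothing).** *Let $z\ne0$.*

*(i) If $\phi:\mathbb R^d\to\mathbb R$ is $B$-Lipschitz, there is a number $b$ such that*
$$\mathbb E_y[\sigma'(z\cdot y)\,\phi\,y]=\Sigma^2\,\mathbb E_y[\sigma'(z\cdot y)\nabla\phi]+b\,\Sigma^2z,\qquad b^2\le\frac{C\|\phi\|(\|\phi\|+B)}{|\Sigma z|^2}.$$

*(ii) If $u:\mathbb R^d\to\mathbb R^d$ is $B$-Lipschitz, then for every $\theta$,*
$$|g(\theta;u)-g(z;u)|\le C\,(B+|\mathbb E_yu|)\Big(1+\frac{|z|}{|\Sigma z|}\Big)|\theta-z|.$$

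By (ii), if $Z$ is $K$-regular, the Lipschitz hypothesis of Lemma 4 holds with
$$u=e_Z,\qquad\ell=C_K(1+|m(Z)|)\le C_K\sqrt d.\tag{10}$$
The next proposition is the core of the proof.

**Proposition 6 (Regularity at linear width).** *There are constants $K,c_1,d_0$, depending only on $C_0$ and $T$, with the following property. Suppose $d\ge d_0$, $\ d/c_1\le N\le e^{c_1d}$ and $\epsilon d^2\le c_1$. Then there is an event $\Omega\subset\mathsf{Ev}$, determined by $\Theta^0$ and of probability at least $1-C/N$, on which $Z^0,\dots,Z^{\bar k}$ are $2K$-regular and*
$$\max_{k\le\bar k}|m(Z^k)|^2\le Cd\gamma,\qquad\epsilon\sum_{k<\bar k}|m(Z^k)|^2\le1.$$

#### Step 3: Claim [B.1]

The claim is vacuous unless $\epsilon d^2\le c_1$. If $d<d_0$ or $N>e^{c_1d}$, then $d^2\le C(1+\log^2N)$, and the claim follows from [B.2]. So we may assume that Proposition 6 applies, and we work on $\Omega$.

*Gradient descent and the limit.* Put $\Delta^k=Z^k-\bar\Theta^{k\epsilon}$. Iterating (9) gives $\|\Delta^k\|_\gamma^2\le C(W+\epsilon^2d)$.

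The function $\bar f_t$ has mean zero in $y$, because $\rho^t$ is symmetric and $\theta\mapsto\mathbb E_y\sigma(\theta\cdot y)$ is even. Hence $f_{Z^k}-\bar f_{k\epsilon}$ has mean $m(Z^k)$. To bound its centered part, apply (6) to the pair $(Z^k,\bar\Theta^{k\epsilon})$.

The $j$-th coordinate of the first term in (6) is Lipschitz in $y$, with constant $C\sqrt\gamma$ times the norm of the $j$-th column of $\Delta^k$. By the Gaussian Poincaré inequality, the centered part of this term has norm at most $C\|\Delta^k\|_\gamma$. The second term in (6) has norm at most $C\|\Delta^k\|_\gamma$. Therefore
$$\|f_{Z^k}-\bar f_{k\epsilon}\|^2\le|m(Z^k)|^2+C\big(\|\Delta^k\|_\gamma^2+W\big)\le C(d\gamma+W+\epsilon^2d).$$
By (5), $W\le\delta d\gamma$ except with probability $C/\delta$.

*SGD and gradient descent.* Let $D_k=\|\Theta^k-Z^k\|_\gamma^2$. If $D_k\le1$, then $s(\Theta^k)\le2K+1$. In that case (8), (10) and Lemma 4 give
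$$\mathbb E[D_{k+1}\mid\mathcal F_k]\le\big(1+C\epsilon(1+|m(Z^k)|)\big)D_k+C\epsilon^2d^2.$$
On $\Omega$ we have $\epsilon\sum_{k<\bar k}|m(Z^k)|\le\sqrt T$. By Lemma 10, $\max_kD_k\le\min(1,\delta\epsilon d^2)$ except with probability $C(\delta^{-1}+\epsilon d^2)$. Then (7) gives $\|f_{\Theta^k}-f_{Z^k}\|^2\le C\delta\epsilon d^3$.

Adding the two comparisons and dividing by $d$ proves [B.1]. ∎

### 3.3 Proofs of auxiliary results

**Proof of Lemma 4.** Put $\Delta=\Theta-Z$, $\tilde u=e_\Theta-u$ and $w=e_Z-u$, so that $f_\Theta-f_Z=\tilde u-w$. By (6) and the definition of $g$,
$$\gamma\operatorname{tr}\big(\Delta^\top G(\Theta;\tilde u)\big)=\langle\tilde u,\tilde u-w+Q\rangle,$$
where, with $\odot$ the entrywise product,
$$Q(y)=\gamma\Theta^\top\big(\sigma'(\Theta y)\odot\Delta y\big)-\gamma Z^\top\big(\sigma(\Theta y)-\sigma(Zy)\big).$$
We have $|Q(y)|\le C_K\sqrt\gamma\,|\Delta y|$, so $\|Q\|\le C_K\|\Delta\|_\gamma$. The inner product above is at least $\frac12\|\tilde u\|^2-\|w\|^2-\|Q\|^2$. With (7) and the smallness of $\epsilon d_{\rm eff}$, we obtain
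$$a^2:=\|\Delta-\epsilon G(\Theta;\tilde u)\|_\gamma^2\le(1+C_K\epsilon)\|\Delta\|_\gamma^2-\frac\epsilon2\|\tilde u\|^2+2\epsilon\|w\|^2.$$
Let $\ell'=\ell+2\lambda$, so that $\epsilon\ell'\le1$. Since $G$ is linear in its second argument,
$$\|\mathcal T(\Theta)-\mathcal T(Z;u)\|_\gamma^2\le(a+\epsilon\ell'\|\Delta\|_\gamma)^2\le(1+\epsilon\ell')\big(a^2+\epsilon\ell'\|\Delta\|_\gamma^2\big).$$
The lemma follows. ∎

**Proof of Lemma 5.** Mollifying $\sigma$ preserves the bounds on $\sigma'$ and on its total variation. The mollified derivatives converge to $\sigma'$ outside a countable set. In expectations involving $\sigma'(\theta\cdot y)$ with $\theta\ne0$, we may therefore assume that $\sigma$ is smooth with $\int|\sigma''|\le C_0$, and then pass to the limit.

Write $y=\Sigma\xi$ with $\xi\sim\mathsf N(0,I)$, and let $\varphi$ be the standard normal density. For $a\ne0$, let $\hat a=a/|a|$ and $\xi^{(t)}=\xi+(t-\hat a\cdot\xi)\hat a$. Conditioning on $\hat a\cdot\xi=t$ gives
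$$\big|\mathbb E[\sigma''(a\cdot\xi)F(\xi)]\big|\le\frac{C_0}{|a|}\sup_t\varphi(t)\,\big|\mathbb EF(\xi^{(t)})\big|.\tag{11}$$

(i) Stein's lemma gives the identity with $b=\mathbb E_y[\sigma''(z\cdot y)\phi]$. Take $a=\Sigma z$ and $\psi(t)=\mathbb E\phi(\Sigma\xi^{(t)})$. Then $\psi$ is $CB$-Lipschitz and $\int\psi^2\varphi\le\|\phi\|^2$. Hence
$$\sup_t(\varphi\psi)^2\le2\int\varphi^2|\psi|\big(|\psi'|+|t\psi|\big)\,{\rm d}t\le C\|\phi\|(B+\|\phi\|),$$
and (11) gives the bound on $b$.

(ii) Let $h=\theta-z$ and $\Lambda=B+|\mathbb E_yu|$. By Gaussian concentration, $a\cdot u$ has $L^3$ norm at most $C\Lambda|a|$ for every vector $a$. We have
$$\begin{aligned}g(\theta;u)-g(z;u)={}&\mathbb E_y[(\sigma(\theta\cdot y)-\sigma(z\cdot y))u]+\mathbb E_y[\sigma'(\theta\cdot y)(h\cdot u)y]\\&+\mathbb E_y[(\sigma'(\theta\cdot y)-\sigma'(z\cdot y))(z\cdot u)y].\end{aligned}$$
Test against a unit vector $n$. By Cauchy–Schwarz, the first two terms are at most $C\Lambda|h|$, and the third is at most $C\Lambda|z|$. This suffices if $|\Sigma h|\ge|\Sigma z|/2$.

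Otherwise $a_\alpha=\Sigma(z+\alpha h)$ has norm at least $|\Sigma z|/2$ for all $\alpha\in[0,1]$. The third term equals
$$\int_0^1\mathbb E[\sigma''(a_\alpha\cdot\xi)F(\xi)]\,{\rm d}\alpha,\qquad F=(z\cdot u)(h\cdot y)(n\cdot y).$$
Each factor of $F$ is Lipschitz. Hölder's inequality gives $|\mathbb EF(\xi^{(t)})|\le C\Lambda|z||h|(1+|t|)^3$, and (11) completes the proof. ∎

**Proof of Proposition 6.** We decompose the proof into several steps.

*Step 0: Setup.* By (4) and Gaussian concentration of $|\theta_i^0|$ and $|\Sigma\theta_i^0|$, there is a constant $K_0\ge1$ such that
$$\Omega_0=\mathsf{Ev}\cap\{\bar\Theta^t\text{ is }K_0\text{-regular for all }t\le T\}$$
has probability at least $1-CNe^{-cd}$. This uses $\tau\ge1/C_0$.

Let $\mu(\theta)=\mathbb E_y\sigma(\theta\cdot y)$. This function is $C$-Lipschitz and invariant under sign flips. For a matrix $Z$, define
$$\bar\mu=\frac1N\sum_i\mu(z_i),\qquad p=\frac{\sqrt d}N\sum_iz_i,\qquad\nu=\sqrt\gamma\,\big(\mu(z_i)-\bar\mu\big)_{i\le N},\qquad\omega=\sqrt\gamma\,Z^\top\nu.$$
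Then
$$m(Z)=\sqrt d\,\bar\mu\,p+\omega.\tag{12}$$
The maps $p$ and $\nu$ are $C$-Lipschitz for $\|\cdot\|_\gamma$, and
$$|\omega(Z)-\omega(Z')|\le\big(|\nu(Z)|+Cs(Z')\big)\|Z-Z'\|_\gamma.\tag{13}$$

Call $Z$ *typical* if it is $K$-regular, $|\nu|\le M$ and $|p|+|\omega|\le M\sqrt\gamma$. We choose $K\ge2K_0$ in Step 4, then $M\ge1$ in Step 5, and finally $c_1$ small and $d_0$ large. Within this proof, $C$ depends on neither $K$ nor $M$, and $C_K$ does not depend on $M$.

Let $n=\max(1,\lfloor1/(\epsilon N^2)\rfloor)$. The multiples of $n$ in $[0,\bar k]$ are called *checkpoints*. There are at most $2TN^2+1$ of them. Let $\Omega_k$ be the part of $\Omega_0$ on which $Z^l$ is typical at every checkpoint $l<k$.

Both $\mathcal T$ and the limiting flow commute with row permutations and with right multiplication by sign flips. So each $\Omega_k$ is invariant under these operations.

*Step 1: Between checkpoints.* We claim that on $\Omega_k$,
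$$Z^l\text{ is }2K\text{-regular for }l\le k,\qquad|p(Z^l)|+|\omega(Z^l)|\le2M\sqrt\gamma\ \text{ for }l<k.\tag{14}$$
For a $2K$-regular $Z$ we have $|g(z_i;e_Z)|\le C_K\|e_Z\|\le C_K\sqrt d$. So one step moves each row by at most $C_K\epsilon\sqrt d$, and moves the matrix by at most $C_K\epsilon d$ in $\|\cdot\|_\gamma$.

Since $n\epsilon\le d^{-2}$, a typical matrix remains $2K$-regular for $n$ steps when $d_0$ is large. Since $(n-1)\epsilon\le N^{-2}$, over $n-1$ steps the quantity $|p|+|\omega|$ changes by at most $C_KMd/N^2\le M\sqrt\gamma$, by (13). Finally $Z^0$ is $K_0$-regular. This proves (14).

*Step 2: The mean output.* Let $Z$ be $2K$-regular. Let $u$ be $C_K$-Lipschitz with Jacobian $\nabla u$ and $\|u\|^2\le C_Kd$. Lemma 5(i) with $\phi=z_i\cdot u$ gives
$$g(z_i;u)=\mathbb E_y[\sigma(z_i\cdot y)u]+\Sigma^2\,\mathbb E_y[\sigma'(z_i\cdot y)(\nabla u)^\top z_i]+b_i\Sigma^2z_i.\tag{15}$$
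Since $\frac1N\sum_i\|z_i\cdot u\|^2\le s(Z)^2\|u\|^2/d$, the numbers $b_i$ satisfy
$$\frac1N\sum_ib_i^2\le C_K\|u\|/\sqrt d.\tag{16}$$

Take $u=e_Z$ and $H(y)=\frac{\sqrt d}N\sum_i\sigma(z_i\cdot y)$. Then $\mathbb E_yH=\sqrt d\,\bar\mu$ and $|\nabla H|\le Cs(Z)$. Summing (15) over $i$,
$$\frac{\sqrt d}N\sum_ig(z_i;e_Z)=\mathbb E_y[He_Z]+\Sigma^2\,\mathbb E_y[(\nabla e_Z)^\top\nabla H]+\frac{\sqrt d}N\Sigma^2Z^\top b.$$
By the Poincaré inequality, the first term is within $C_K$ of $\sqrt d\,\bar\mu\,m(Z)$. The second has norm at most $C_K$, and so does the third by (16).

Write $p_l,m_l,\omega_l,\bar\mu_l$ for the values at $Z^l$. On $\Omega_k$, for $l<k$, we have shown that
$$|p_{l+1}-p_l+\epsilon\sqrt d\,\bar\mu_lm_l|\le C_K\epsilon.$$
Using (12), $|\bar\mu_l|\le C_K$ and the smallness of $\epsilon d$, we get
$$\begin{aligned}|p_{l+1}|^2-|p_l|^2&\le-2\epsilon(m_l-\omega_l)\cdot m_l+C_K\epsilon|p_l|+C_K\epsilon^2(d|m_l|^2+1)\\&\le-\epsilon|m_l|^2+2\epsilon|\omega_l|^2+C_K\epsilon(|p_l|+\epsilon).\end{aligned}$$
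Sum over $l$ and use (14). For small $c_1$,
$$\epsilon\sum_{l<k}|m_l|^2\le C_K(M^2\gamma+M\sqrt\gamma+\epsilon)\le1\quad\text{on }\Omega_k.\tag{17}$$

*Step 3: Dependence on the initialization.* Apply Lemma 4 with (10) to the trajectories $Z^l,\tilde Z^l$ of two initializations in $\Omega_k$. The last term in the lemma vanishes. By (14) and (17),
$$\|Z^l-\tilde Z^l\|_\gamma\le C_K\|Z^0-\tilde Z^0\|_\gamma\qquad(l\le k).\tag{18}$$

Now let $k$ be a checkpoint with $\mathbb P(\Omega_k)\ge1/2$. Write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation conditional on $\Omega_k$. By (18) and Lemma 9, every $B$-Lipschitz function $\Phi$ of $Z^l$, with $l\le k$, satisfies
$$\mathbb P_k\{|\Phi-\mathbb E_k\Phi|>t\}\le C\exp(-c_KNt^2/B^2).\tag{19}$$
For a $1$-Lipschitz function of a single row we have $B=\gamma^{-1/2}$, so the exponent is $-c_Kdt^2$. Sign symmetry gives $\mathbb E_kz_{ij}^l=0$. Therefore
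$$\mathbb E_k(z_{ij}^l)^4\le C_K/d^2.\tag{20}$$
Put $u_l=f_{Z^l}-\bar f_{l\epsilon}$. Iterating (9) and using (5),
$$\mathbb E_k\Big[\|Z^k-\bar\Theta^{k\epsilon}\|_\gamma^2+\epsilon\sum_{l<k}\|u_l\|^2\Big]\le C_Kd(\gamma+\epsilon^2).\tag{21}$$

*Step 4: Recovering $K$-regularity.* We begin with the rows. By exchangeability and (21), $\mathbb E_k|z_i^k-\bar\theta_i^{k\epsilon}|^2\le C_K(\gamma+\epsilon^2)$. On $\Omega_k$, the distance $|z_i^k-\bar\theta_i^{k\epsilon}|$ is a $C_K\gamma^{-1/2}$-Lipschitz function of $\Theta^0$. By Lemma 9, all $N$ distances are at most $1/(2C_0K_0)$, except with $\mathbb P_k$-probability $CNe^{-c_Kd}$. In that case $|z_i^k|\le2K_0$ and $|\Sigma z_i^k|\ge1/(2K_0)$ for all $i$.

Next we bound the column energies $V_j^l=\gamma\sum_i(z_{ij}^l)^2$ by a constant that does not depend on $K$. Fix $l<k$ and drop it from the notation, writing $f=f_{Z^l}$, $\bar f=\bar f_{l\epsilon}$ and $u=f-\bar f$. The increment of row $i$ is $\epsilon[v_{l\epsilon}(z_i)-g(z_i;u)]$. By (4), $\gamma\sum_iz_{ij}\,v_{l\epsilon}(z_i)_j\le CV_j$. By (15),
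$$\gamma\sum_iz_{ij}\,g(z_i;u)_j=\langle f_j,f_j-\bar f_j\rangle+\Sigma_j^2\langle\partial_jf,\partial_jf-\partial_j\bar f\rangle+\Sigma_j^2\,\gamma\sum_ib_iz_{ij}^2.$$
In any Hilbert space, $\langle a,a-a'\rangle\ge-\|a'\|^2/4$. The function $\bar f$ is centered and $C$-Lipschitz, so $\|\bar f_j\|+\|\partial_j\bar f\|\le C$. Hence the first two terms are at least $-C$. With the bound on one step from Step 1,
$$V_j^{l+1}\le(1+C\epsilon)V_j^l+C\epsilon+C\epsilon\,\gamma\sum_i|b_i|z_{ij}^2+C_K\epsilon^2d^2.$$

By Cauchy–Schwarz, (16) and (20),
$$\mathbb E_k\,\gamma\sum_i|b_i|z_{ij}^2\le d\Big(\mathbb E_k\frac1N\sum_iz_{ij}^4\Big)^{1/2}\Big(\mathbb E_k\frac1N\sum_ib_i^2\Big)^{1/2}\le C_K\Big(\frac{\mathbb E_k\|u_l\|^2}d\Big)^{1/4}.$$
Since $V_j^0\le K_0^2$, Gronwall's lemma, Hölder's inequality and (21) give
$$\mathbb E_kV_j^k\le C+C_K\big((\gamma+\epsilon^2)^{1/4}+\epsilon d^2\big).$$
For small $c_1$ the second term is at most $1$. Thus $\mathbb E_kV_j^k\le K_1^2$, where $K_1$ does not depend on $K$. We now fix
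$$K=\max(2K_0,\,2K_1+2).$$

By sign symmetry, the matrix $\mathbb E_k[(Z^k)^\top Z^k]$ is diagonal. So $\mathbb E_k\sqrt\gamma\,|Z^ka|\le K_1$ for every unit vector $a$. Apply (19) with $t=1$ to each $a$ in a $1/2$-net of the sphere of size at most $5^d$. For small $c_1$,
$$\mathbb P_k\{s(Z^k)>2(K_1+1)\}\le C5^de^{-c_KN}\le Ce^{-d}.$$
Hence $Z^k$ is $K$-regular, except with $\mathbb P_k$-probability $CNe^{-c_Kd}$.

*Step 5: Recovering the bounds on $\nu$, $p$ and $\omega$.* Under $\mathbb P_k$, the variables $\mu(z_i^k)$ have a common mean. By (19), each has variance at most $C_K/d$. So $\mathbb E_k|\nu(Z^k)|^2\le C_K$. By (19) again, there is $M_1=C_K$ such that
$$\Omega'=\Omega_k\cap\{|\nu(Z^k)|\le M_1\}$$
has $\mathbb P_k$-probability at least $1-Ce^{-d}$. In particular $\mathbb P(\Omega')\ge1/4$.

The set $\Omega'$ is invariant under $\Theta^0\mapsto-\Theta^0$. On it, $p(Z^k)$ and $\omega(Z^k)$ are odd functions of $\Theta^0$, so their conditional means vanish. They are $C_K$-Lipschitz by (13) and (18). Apply Lemma 9 on $\Omega'$ to their inner products with the points of the net. For a sufficiently large $M=C_K\ge M_1$, we obtain $|p(Z^k)|+|\omega(Z^k)|\le M\sqrt\gamma$, except with conditional probability $C5^de^{-c_KM^2d}\le Ce^{-d}$.

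*Step 6: Finishing the proof.* We have shown that $\mathbb P(\Omega_k\setminus\Omega_{k+1})\le CNe^{-c_Kd}$ at every checkpoint with $\mathbb P(\Omega_k)\ge1/2$. At other indices $\Omega_{k+1}=\Omega_k$. For small $c_1$ and large $d_0$, the sum of all these losses and of $\mathbb P(\Omega_0^c)$ is at most
$$CN^3e^{-c_Kd}\le C/N\le1/2.$$
By induction, $\Omega=\Omega_{\bar k+1}$ has probability at least $1-C/N$. The stated properties follow from (12), (14) and (17). ∎

## 4 Application to autoencoders

The two settings of [Ngu21] are the following. In both, $\lambda$ is bounded and $r_0>0$ is fixed.

**[S.1]** *(ReLU activation.)* The data is centered Gaussian, $\|\Sigma\|_{\rm op}$ is bounded, and $\sigma(a)=\max(a,0)$. We write $\kappa_*=\min(1,\min_j\Sigma_j)$. We set $\sigma'(0)=1/2$, a choice that is immaterial for Gaussian data.

**[S.2]** *(Bounded activation.)* The data is centered Gaussian. The $\Sigma_j$ take two values, bounded above and below, on two blocks of fixed proportions and of dimensions greater than $16$. The activation is three times differentiable, $\sigma,\sigma',\sigma''$ are bounded, and $\sigma'',\sigma'''$ are integrable. An example is $\tanh$.

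### 4.1 Main result

**Theorem 7.**

*(a) Claim [B.1] holds in setting [S.2], and in setting [S.1] when $\tau$ is bounded below.*

*(b) For the ReLU, Claim [B.2] holds for every data distribution that satisfies [A.1] and is invariant under $y\mapsto-y$. This includes all of [S.1]. The limit depends only on $\Sigma$: it is $\rho^t=\mathsf N(0,R_t^2/d)$, where $R_t=\mathrm{diag}(r_{j,t})$ and*
$$\frac{\rm d}{{\rm d}t}r_{j,t}=r_{j,t}\Big(\Sigma_j^2\big(1-\tfrac12r_{j,t}^2\big)-2\lambda\Big),\qquad r_{j,0}=r_0.\tag{22}$$

*(c) Consider a sequence of instances of [S.1], with $T$, $r_0$ and the bounds on $\lambda$ and $\|\Sigma\|_{\rm op}$ fixed, such that $\epsilon d^3/\kappa_*\to0$. If $N/d_{\rm eff}\to\infty$, then $\mathscr E\to0$ and $\mathscr D\to0$ in probability. Otherwise neither $\mathscr D$ nor $\max_{k\le\bar k}|\mathcal R(\Theta^k)-\mathcal R(\rho^{k\epsilon})|$ tends to zero in probability.*

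Since $d_{\rm eff}\le Cd$, parts (a) and (c) show that $N\gg d$ suffices throughout both settings.

**Remark 8.** The proof of necessity uses the initial time, but there is also an obstruction at every time. The output of a width-$N$ network lies in a subspace of dimension at most $N$. In [S.1], $\mathbb E_y\bar f_t\bar f_t^\top=R_t^4\Sigma^2/4\succeq c\Sigma^2$. Hence $\|f_\Theta-\bar f_t\|^2\ge c\,(d_{\rm eff}-N\|\Sigma\|_{\rm op}^2)$ for every $\Theta$ and every $t\le T$.

### 4.2 Proof of Theorem 7

**Proof of (a) and (b).** Only [A.3] needs checking. In setting [S.2], we use [Ngu21, Propositions 25, 26, 29, 30 and Section 4.5]. These show that (3) has a unique solution, that $\rho^t$ is invariant under orthogonal maps of each block, and that $v_t$ satisfies the two bounds of [A.3] with constants independent of $d$. In the notation there, $v_t=-\nabla V-\nabla_1W(\cdot;\rho^t)$. The invariance implies that $v_t$ commutes with sign flips.

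For the ReLU, the computation of [Ngu21] extends to symmetric data. If $\rho^t=\mathsf N(0,R_t^2/d)$, then $\bar f_t(y)=\frac12R_t^2y$. We have $\sigma(a)=a\sigma'(a)$ and $\sigma'(a)+\sigma'(-a)=1$. For $u(y)=Ay$ with $A$ diagonal, it follows that
$$g(\theta;u)=\mathbb E_y\big[\sigma'(\theta\cdot y)(Ayy^\top+yy^\top A)\big]\theta=A\Sigma^2\theta.$$
Thus $v_t(\theta)=\big(\Sigma^2(I-R_t^2/2)-2\lambda I\big)\theta$, and (22) solves (3). Since $r_{j,t}\le\max(r_0,\sqrt2)$, Assumption [A.3] holds.

**Proof of (c): Sufficiency.** By passing to subsequences, we may assume that $\tau$ is bounded below or that $\tau\to0$. In the first case $N/d\to\infty$, and we apply [B.1] with $\delta\to\infty$ slowly.

Suppose $\tau\to0$. We show that both dynamics stay close to pure weight decay. Use the Hilbert norm $\|\Theta\|_N=\|\Theta\|_{\rm F}/\sqrt N$, for which $\nabla\mathcal R(\Theta)=G(\Theta;e_\Theta)$. We have $|g(\theta;u)|\le C|\theta|\,\|u\|$. On the ball of radius $B\ge1$,
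$$\mathrm{Lip}(e_\Theta)+\|e_\Theta\|\le CdB^2,\qquad\|f_\Theta-f_{\Theta'}\|\le CdB\|\Theta-\Theta'\|_N.$$
The proof of Lemma 5 does not use the lower bound on $\tau$. With its part (ii), these estimates show that $\nabla\mathcal R$ is $CdB^2/\kappa_*$-Lipschitz on this ball.

Suppose $\|\Theta^k\|_N\le B$ and $\mathcal R(\Theta^k)\le1$, and write $e=e_{\Theta^k}$. The step $h=\Theta^{k+1}-\Theta^k$ satisfies $\|h\|_N\le C_B\epsilon(1+|y|\,|e(y)|)$. The function $e$ is positively homogeneous, and the length of $\Sigma^{-1}y$ is independent of its direction. Hence
$$\mathbb E_y|y|^2|e|^2\le Cd\|e\|^2\le Cd^2,\qquad\mathbb E_y|y|^4|e|^4\le C_Bd^2\,\mathbb E_y|y|^6|e|^2\le C_Bd^6.$$
Once $\epsilon d^2\le1$, this gives $\mathbb E[\|h\|_N^2+\|h\|_N^4\mid\mathcal F_k]\le C_B\epsilon^2d^2$.

Homogeneity also gives $\langle\nabla\mathcal R(\Theta),\Theta\rangle_N=\frac2d\langle e_\Theta,f_\Theta\rangle\ge-\tau/2$. By Taylor's formula on the ball of radius $B+\|h\|_N$,
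$$\mathbb E[\mathcal R(\Theta^{k+1})\mid\mathcal F_k]\le\mathcal R(\Theta^k)-\epsilon\|\nabla\mathcal R(\Theta^k)\|_N^2+\lambda\epsilon\tau+C_B\epsilon^2d^3/\kappa_*.$$
Let $q=1-2\lambda\epsilon$ and $U^k=\Theta^k-q^k\Theta^0$. Then $U^{k+1}=qU^k-\epsilon G(\Theta^k;e,y^k)$, so
$$\mathbb E\big[\|U^{k+1}\|_N^2\,\big|\,\mathcal F_k\big]\le(1+\epsilon)\|U^k\|_N^2+\epsilon\|\nabla\mathcal R(\Theta^k)\|_N^2+C_B\epsilon^2d^2.$$

The gradient terms cancel when we add the last two displays. On the event $\|\Theta^0\|_N\le B-1$, Lemma 10 therefore applies to $D_k=\mathcal R(\Theta^k)+\|U^k\|_N^2$. By (5), $\mathbb ED_0\le C(\tau+d_{\rm eff}/N)$. For $0<\eta\le1$ and $B>1$, we obtain
$$\mathbb P\Big\{\max_kD_k>\eta\Big\}\le\frac{r_0^2}{(B-1)^2}+\frac{C_B}\eta\Big(\tau+\frac{d_{\rm eff}}N+\frac{\epsilon d^3}{\kappa_*}\Big).$$
So $\max_kD_k\to0$ in probability. Since $\mathcal R(\rho^t)\le C\tau$, we get $\mathscr D\to0$.

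By (22), $|r_{j,k\epsilon}/r_0-q^k|\le C(\Sigma_j^2+\epsilon)$. Hence $\mathbb E\max_k\|\bar\Theta^{k\epsilon}-q^k\Theta^0\|_N^2\le C(\tau+\epsilon^2)$, and $\mathscr E\to0$ as well.

**Proof of (c): Necessity.** Let $\beta=d_{\rm eff}/N$ and
$$X=\mathcal R(\Theta^0)-\mathcal R(\rho^0)=\frac{\|w_0\|^2+2\langle w_0,\bar e_0\rangle}{2d}.$$
The part of $w_0$ that is even in $y$ is $\frac\gamma2\sum_i\theta_i^0|\theta_i^0\cdot y|$, a sum of independent centered terms. Hence
$$\frac1d\,\mathbb E\|w_0\|^2\ge\frac\gamma4\,\mathbb E\big[|\theta_1^0|^2|\Sigma\theta_1^0|^2\big]\ge\frac{r_0^4\beta}4.$$
Since $\mathbb Ew_0=0$, this gives $\mathbb EX\ge r_0^4\beta/8$.

Independence also gives $\mathbb E\|w_0\|^4\le C\gamma^4N^2\,\mathbb E\|\chi_1^0\|^4\le Cd^2\beta^2$. Therefore $\mathbb EX^2\le C(\beta^2+\beta)$. Suppose that $\beta$ is bounded below along a subsequence. By the Paley–Zygmund inequality, $\mathbb P\{|X|\ge r_0^4\beta/16\}$ is bounded below along it. So $X$ does not tend to zero in probability. As $\mathcal R(\rho^0)$ is bounded, neither does $\mathscr D$. ∎

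The same two moment bounds show that $\mathscr D\ge\|w_0\|^2/d\ge c\,d_{\rm eff}/N$ with probability at least $c$. So the term $d/N$ in the bound on $\mathscr D$ in [B.1] cannot be improved.

## A Technical lemmas

We use two facts about a $1$-Lipschitz function $\Phi$ of a standard Gaussian vector [BLM13, Theorems 3.20 and 5.6]. They are the Poincaré inequality $\operatorname{Var}\Phi\le1$, and the concentration inequality $\mathbb P\{|\Phi-\mathbb E\Phi|>t\}\le2e^{-t^2/2}$.

**Lemma 9.** *Let $\Omega$ be a Borel set of initializations with probability at least $1/4$. Let $\Phi:\Omega\to\mathbb R$ be $B$-Lipschitz for $\|\cdot\|_\gamma$. Then*
$$\mathbb P\big\{|\Phi-\mathbb E[\Phi\mid\Omega]|>t\ \big|\ \Omega\big\}\le C\exp(-cNt^2/B^2).$$

*Proof.* Extend $\Phi$ to the $B$-Lipschitz function $\tilde\Phi(\Theta)=\inf_{\Theta'\in\Omega}\{\Phi(\Theta')+B\|\Theta-\Theta'\|_\gamma\}$. The entries of $\sqrt\gamma\,\Theta^0$ are independent $\mathsf N(0,r_0^2/N)$ variables. Hence
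$$\mathbb P\{|\Phi-\mathbb E\tilde\Phi|>t\mid\Omega\}\le8\exp\big(-Nt^2/(2r_0^2B^2)\big).$$
Integrating gives $|\mathbb E[\Phi\mid\Omega]-\mathbb E\tilde\Phi|\le CB/\sqrt N$, and the claim follows. ∎

**Lemma 10.** *Let $(D_k)_{k\le\bar k}$ be nonnegative and adapted. Let $\alpha_k,\beta_k\ge0$ be $\mathcal F_0$-measurable, with $\sum_k\alpha_k\le A$. Suppose that $\mathbb E[D_{k+1}\mid\mathcal F_k]\le(1+\alpha_k)D_k+\beta_k$ whenever $D_k\le1$. Then for $0<\eta\le1$,*
$$\mathbb P\Big\{\max_kD_k>\eta\ \Big|\ \mathcal F_0\Big\}\le\frac{e^A}\eta\Big(D_0+\sum_k\beta_k\Big).$$

*Proof.* Stop the process $D_k\prod_{l<k}(1+\alpha_l)^{-1}+\sum_{k\le l<\bar k}\beta_l$ when $D_k$ first exceeds $\eta$. The stopped process is a nonnegative supermartingale. Its final value is at least $e^{-A}\eta$ if stopping occurs. Markov's inequality gives the claim. ∎

## References

[BDG06] G. Ben Arous, A. Dembo and A. Guionnet. Cugliandolo–Kurchan equations for dynamics of spin-glasses. *Probab. Theory Related Fields* 136, 2006.

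[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CB18] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[CRBV20] Z. Chen, G. Rotskoff, J. Bruna and E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. NeurIPS, 2020.

[DBEM26] S. Das, R. Bilas, P. Esser and S. Mukherjee. Beyond linear and overcomplete regimes: a mean-field analysis of bottleneck autoencoders. arXiv:2606.07120, 2026.

[GB26] M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.

[GGY26] E. Golikov, Y. Gusev and D. Yarotsky. A prism hierarchy of learning regimes in large linear autoencoders. arXiv:2606.05335, 2026.

[GWB25] M. Glasgow, D. Wu and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110, 2025.

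[HC22] K. Hajjar and L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771, 2022.

[MMM19] S. Mei, T. Misiakiewicz and A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. COLT, 2019.

[MMN18] S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.

[Ngu21] P.-M. Nguyen. Analysis of feature learning in weight-tied autoencoders via the mean field lens. arXiv:2102.08373, 2021.

[RG22] M. Refinetti and S. Goldt. The dynamics of representation learning in shallow, non-linear autoencoders. ICML, 2022.

[SKHM23] A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. ICML, 2023.

[Szn91] A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Mathematics* 1464, Springer, 1991.

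[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
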